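\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\ind{{\bf 1}}
\def\e{\varepsilon}
\def\CF{{\rm CF}}
\def\SR{V_{\rm SRPT}}

\title{\bf Heavy-Traffic Limits for Comparison Scheduling with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study M/G/1 schedulers that are told only whether an arriving job is larger or smaller than each of the preceding $m$ jobs, and that otherwise learn about job sizes by serving the jobs. For every continuous size distribution with finite variance and every fixed $m$, we find the exact asymptotics, as the load $\rho$ tends to one, of the smallest mean sojourn time that a nonpreemptive scheduler of this kind can achieve. The optimum is attained by a rule that knows neither the distribution nor the load. It postpones a job that is larger than its $2m$ neighbors, serves the neighbors, and ranks the job by the longest of their service times.

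One comparison per job already has a large effect. With $m=1$, the mean sojourn time of this rule is asymptotically equal to that of shortest remaining processing time first (SRPT) for bounded sizes, and to twice that of SRPT for exponential sizes. For Weibull-type tails of shape $\beta$ and $m=(1-\rho)^{-\nu+o(1)}$, $0\le\nu\le1$, the best ratio to SRPT is $(2/(1+\nu))^{1/\beta}$, even if preemption is allowed. For power law tails of index $\alpha>2$ and fixed $m$, the nonpreemptive optimum is of order $(1-\rho)^{-(2\alpha-2)/(2\alpha-1)}$. For these tails we also determine how fast $m$ must grow for it to stay within a constant factor of SRPT.

\medskip\noindent\textbf{Keywords}: Comparison scheduling, M/G/1 queue, heavy traffic, shortest remaining processing time first, ordinal information, regular variation
\end{abstract}

\section*{Introduction}

The SRPT discipline minimizes the number of jobs in a single server queue \citep{Sch68}, and its advantage over first come first served (FIFO) can be unbounded in heavy traffic. For exponential sizes the gain is a factor of $\log(1/(1-\rho))$ \citep{Ban05}, and for power laws it is a power of $1/(1-\rho)$ \citep{LWZ11}. However, SRPT needs the size of every job, and much work has asked how little size information will do. \citet{BG06} and \citet{CD21} show that, for many distributions, one size threshold tuned to the load recovers the order of SRPT's mean sojourn time. \citet{Mit21} and \citet{LLSW26} study queues with small amounts of advice about sizes. Knowledge of the order of the jobs, in place of their sizes, has been studied in worst-case scheduling; see \citet{LSV96} and \citet{LM22}.

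\citet{JKT08} proposed a different source of information, which needs no tuning. Their \emph{comparison splitter} compares each arrival with the preceding $m$ jobs and puts it in class $k$ if exactly $k$ of them are larger. The classes are then served by static priority. They derived the workload tails of the classes for regularly varying sizes, and offered the scheme as an approximation to SRPT. This leaves a basic question, which we have not found in the literature. How close to SRPT can \emph{any} scheduler come with these comparisons?

At first sight the answer is discouraging. In heavy traffic, SRPT gains by postponing jobs that are far out in the tail, while the top class of the splitter contains one job in every $m+1$. Indeed, for fixed $m$ and FIFO within classes, the original scheme improves on FIFO by at most a constant factor (Remark~\ref{rem:old}). But every departure reveals a size. If a job turns out to be very long, then a waiting neighbor that was found to be larger is longer still. Thus a very large job can be recognized without being served, provided that a second one arrives next to it. Such coincidences are the ``medium size'' events of \citet{JKT08}, and we show that they govern the optimal mean sojourn time.

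We assume throughout that the size distribution is continuous and has finite variance. Theorem~\ref{th:lower} gives an explicit lower bound for all nonpreemptive schedulers that use the comparisons. Theorem~\ref{th:upper} shows that a simple rule matches it asymptotically, for fixed $m$ and for windows that do not grow too fast. Theorems~\ref{th:heavy} and~\ref{th:light} evaluate the optimum for regularly varying tails and for two classes of light tails. For the latter, we show that preemption gives no further gain. With mean job size one and $\e=1-\rho$, the mean sojourn times behave as follows; the last row gives orders of magnitude only.
\begin{center}
\begin{tabular}{l|ccc}
job sizes & FIFO & our rule, $m=1$ & SRPT\\ \hline
bounded, with supremum $b$ & $\E B^2/(2\e)$ & $\E B^2/(2b\e)$ & $\E B^2/(2b\e)$\\
exponential & $1/\e$ & $2/(\e\log(1/\e))$ & $1/(\e\log(1/\e))$\\
power law, $\alpha>2$ & $\e^{-1}$ & $\e^{-(2\alpha-2)/(2\alpha-1)}$ & $\e^{-(\alpha-2)/(\alpha-1)}$
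\end{tabular}
\end{center}

Our proofs use two known devices. The number of jobs is written as an integral of truncated workloads, as in \citet{SGH20}. The work in a subset of jobs is bounded by serving that subset in isolation, as in the achievable region method of \citet{CM80}. The difficulty is that the information about a job depends on the schedule and on the neighboring jobs, so that the classical priority formulas do not apply.

Section~\ref{sec:limits} defines the model and proves the lower bound. Section~\ref{sec:cf} presents the scheduler, analyzes it and compares it with SRPT. Section~\ref{sec:con} concludes, and the Appendix contains the proofs of the lemmas.

\section{Heavy-Traffic Limits for Comparison Schedulers}\label{sec:limits}

\subsection{Definitions and Preliminary Results}

Jobs $1,2,\dots$ arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda$ to an initially empty queue with a unit speed server. The sizes $\{B_i\}_{i\in\mathbb Z}$ are i.i.d.\ copies of $B$, independent of the arrivals. Those with $i\le0$ are known and serve only to start the comparisons. We assume that $\bar F(x)=\Pr[B>x]$ is continuous, $\E B=1$ and $\kappa=\E B^2/2<\infty$. Thus $\rho=\lambda=1-\e$, and we take $\e\le1/2$. The \emph{neighbors} of job $i$ are the jobs $j$ with $0<|i-j|\le m$.

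\begin{definition}
A comparison scheduler with window $m\ge1$ bases its decisions at time $t$ on
\begin{itemize}
\item the arrival times up to $t$;
\item the outcomes $\ind\{B_i<B_j\}$ for all pairs of neighbors that have arrived;
\item the service given so far to each job, and the departures so far.
\end{itemize}
It may know $\bar F$ and $\lambda$, randomize, and idle. It is nonpreemptive if every job, once started, is served at full speed until it departs.
\end{definition}

For a process $X$, write $\langle X\rangle_t=t^{-1}\int_0^t\E X(s)\,ds$. Let $N(t)$ be the number of jobs present. Following Little's law, we define the mean sojourn time of a scheduler $\pi$ as $V(\pi)=\limsup_{t\to\infty}\langle N\rangle_t/\lambda$. Let $V_m$ be its infimum over the nonpreemptive comparison schedulers with window $m$, and $V_m^{\rm pr}$ its infimum over all of them. Both are nonincreasing in $m$, and $\SR\le V_m^{\rm pr}\le V_m$.

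The letter $H$ stands for a finite constant that depends only on $\bar F$ and may change from line to line. We write $f\sim g$ if $f/g\to1$, $f\lesssim g$ if $\limsup f/g\le1$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$.

The \emph{level} of job $i$ is the uniform variable $U_i=\bar F(B_i)$, so that large jobs have small levels. For $0<u\le1$, let
\[
q(u)=\inf\{x\ge0:\bar F(x)\le u\},\qquad
\mu(u)=\frac1u\int_0^uq(w)\,dw,\qquad
\eta(u)=\int_0^uq(w)^2\,dw .
\]
Then $\mu(u)=\E[B_0\mid U_0<u]$ is continuous and strictly decreasing, $1\le\mu(u)\le\sqrt{2\kappa/u}$, and $\eta(u)\to0$ as $u\to0$. The central quantity is
\begin{equation}\label{eq:Lam}
\Lambda(u)=\E[\max(B_0,B_1);\,U_0<u,\,U_1<u]=2\int_0^uw\mu(w)\,dw .
\end{equation}
Since $w\mu(w)$ is increasing and at most one,
\begin{equation}\label{eq:Lamb}
u^2\mu(u)\le\Lambda(u)\le2u^2\mu(u)\le2u .
\end{equation}
The main term and the error term in our results are
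\begin{equation}\label{eq:Phi}
\Phi_m(\e)=\kappa\int_0^1\frac{2mu\,du}{(\e+m\Lambda(u))^2},\qquad
\Psi_m=\sum_{r\in\{1,2,4,\dots\},\ r\le m}\frac{r}{\mu(1/r)^2}.
\end{equation}
Each term of $\Psi_m$ is at least $1/(2\kappa)$, and $m/(2\mu(1/m)^2)\le\Psi_m\le2m$. For fixed $m$ we have $\Phi_m(\e)\to\infty$ as $\e\to0$, because $\Lambda(u)\le Hu^{3/2}$.

We need a second form of $\Phi_m$. Let $u(s)=\inf\{u>0:\mu(u)\le s\}$ for $s\ge1$, and for $0<\theta\le1/4$ put
\[
I_\theta=\kappa\int_{\mu(\theta/m)}^\infty\frac{ds}{s^2\,(\e+m\Lambda(u(s)))},
\]
with $\Lambda(0)=0$. In this integral $u(s)\le\theta/m$.

\begin{lemma}\label{lem:Phi}
We have $|\Phi_m(\e)-I_\theta|\le H\theta^{-2}\Psi_m$. Moreover, for $0<u\le1$,
\begin{equation}\label{eq:split}
\Phi_m(\e)\le\frac{\kappa}{\e\mu(u)}+\frac{\kappa}{mu^2}.
\end{equation}
\end{lemma}

The next two lemmas show that removing a rare, locally determined part of the input affects the mean workload only through the load. They are uniform in the range of dependence, which allows the window to grow.

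\begin{definition}
For an integer $r\ge1$, a sequence $\xi_i=\varphi(B_{i-r},\dots,B_{i+r})\ge0$ is an $(r,v)$-sequence if $\E(\xi_1+\dots+\xi_r)^2\le rv$.
\end{definition}

\begin{lemma}\label{lem:max}
If $\{\xi_i\}$ is an $(r,v)$-sequence with mean $\ell$, and $0<a\le1$, then, with $T_0=0$,
\[
\E\sup_{n\ge0}\Big(\Big|\sum_{i=1}^n\xi_i-\lambda\ell T_n\Big|-aT_n\Big)\le H\Big(\frac va+1\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:work}
Let $\{\xi_i\}$ be an $(r,v)$-sequence with $\xi_i\le B_i$, and put $\delta=\e+\lambda\E\xi_1$. Let
\[
W^c(t)=\sup_{0\le s\le t}\Big(\sum_{i\ge1:\,s\le T_i\le t}(B_i-\xi_i)-c(t-s)\Big)
\]
be the workload of a queue with speed $c$ and job sizes $B_i-\xi_i$. Then, for $0<\gamma\le1/4$,
\begin{align}
\lim_{t\to\infty}\E W^1(t)&\ge\frac1\delta\Big(\frac{\lambda\kappa}{1+\gamma}-\frac{H(v+\delta)}\gamma\Big),\label{eq:Wlow}\\
\sup_t\E W^{1-\gamma\delta}(t)&\le\frac1\delta\Big(\frac{\kappa}{1-2\gamma}+\frac{H(v+\delta)}\gamma\Big).\label{eq:Wup}
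\end{align}
\end{lemma}

The \textbf{proofs} of Lemmas~\ref{lem:Phi}--\ref{lem:work} are given in the Appendix.

\subsection{Lower Limit}

\begin{theorem}\label{th:lower}
For every $\zeta>0$ there are $\e_0>0$ and $H_\zeta<\infty$, depending only on $\zeta$ and $\bar F$, such that for all $\e<\e_0$ and all $m\ge1$,
\[
V_m\ge(1-\zeta)\Phi_m(\e)-H_\zeta\Psi_m .
\]
\end{theorem}

\begin{remark}
The quantity $\Phi_m$ has the form of the priority formula of \citet{Cob54}, for a queue in which the larger of two neighbors is ranked by the size of the smaller. For small $u$, about $2mu\,du$ of the jobs have a smaller neighbor with level in $du$, and the jobs ranked behind them carry a load of about $m\Lambda(u)$. For regularly varying sizes, $\Lambda(\bar F(x))\asymp x\bar F(x)^2$. This is the order of the class~1 workload tail found by \citet{JKT08}.
\end{remark}

\begin{remark}\label{rem:old}
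Consider the scheduler of \citet{JKT08} with FIFO within classes. If job $i$ is in class $0$, it cannot depart before all the work that it finds on arrival is done. That work is at least the workload found by job $i-m$ minus $T_i-T_{i-m}$, which is independent of the class of job $i$. Hence the mean sojourn time is at least $(\lambda\kappa/\e-m/\lambda)/(m+1)$. For fixed $m$, this is of the same order as under FIFO.
\end{remark}

To prove the theorem, we bound what a scheduler can know about a job that it has not started. Let $A_i$ be the size of the largest neighbor that is smaller than job $i$, with $A_i=0$ if there is none, and let $\hat U_i=\bar F(A_i)$. Call job $i$ a \emph{peak} if it is larger than all of its $2m$ neighbors.

Let $\mathcal F_i$ be generated by all arrival times, the scheduler's randomization, the sizes $B_j$ for $j\ne i$, and the comparisons of job $i$ with its neighbors. Given $\mathcal F_i$, the size $B_i$ is distributed as $B$ conditioned to lie between $A_i$ and the size of its smallest larger neighbor. For a peak there is no upper restriction. Therefore
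\begin{equation}\label{eq:post}
\E[B_i\mid\mathcal F_i]\le\mu(\hat U_i),\qquad\text{with equality if $i$ is a peak.}
\end{equation}
Two values of $B_i$ in this interval produce the same history until job $i$ is started. So, under a nonpreemptive comparison scheduler, the event that job $i$ is waiting at time $t$ belongs to $\mathcal F_i$. For any $\mathcal E\in\mathcal F_i$, \eqref{eq:post} gives
\begin{equation}\label{eq:count}
\Pr[\mathcal E]\ge\E\Big[\frac{B_i}{\mu(\hat U_i)};\mathcal E\Big]
=\int_1^\infty\E[B_i;\,\mathcal E,\ \hat U_i\ge u(s)]\,\frac{ds}{s^2},
\end{equation}
with equality if $i$ is a peak on $\mathcal E$.

Finally, consider $\xi_i=B_i\ind\{\hat U_i<u\}$. If $\hat U_i<u$, then $U_i<U_j<u$ for some neighbor $j$. Hence, by \eqref{eq:Lam},
\begin{equation}\label{eq:mean}
\E[B_i;\hat U_i<u]\le2m\,\E[B_0;U_0<U_1<u]=m\Lambda(u).
\end{equation}
Also, $\xi_i\le B_i\ind\{U_i<u\}$, and by the Cauchy--Schwarz inequality,
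\begin{equation}\label{eq:second}
\E\Big(\sum_{i=1}^mB_i\ind\{U_i<u\}\Big)^2\le m\eta(u)+m^2u\,\eta(u)\le2m\eta(u)\qquad\text{if }mu\le1 .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{th:lower}:}
Fix a nonpreemptive comparison scheduler. Let $X_u(t)$ be the total size of the waiting jobs with $\hat U_i\ge u$. Applying \eqref{eq:count} to the event that job $i$ is waiting, and summing over $i$, yields
\begin{equation}\label{eq:Nlow}
\langle N\rangle_t\ge\int_{\mu(\theta/m)}^\infty\langle X_{u(s)}\rangle_t\,\frac{ds}{s^2}.
\end{equation}

Fix $u\le\theta/m$ and let $\xi_i=B_i\ind\{\hat U_i<u\}$. By \eqref{eq:second}, this is an $(m,2\eta(\theta))$-sequence. By \eqref{eq:mean} and \eqref{eq:Lamb},
\[
\delta\le\e+m\Lambda(u)\le\e+2\theta .
\]
Under any schedule, the unfinished work of the jobs with $\hat U_i\ge u$ is at least $W^1(t)$. It exceeds $X_u(t)$ by at most the remaining size of the job in service. Job $i$ contributes at most $B_i^2/2$ to the time integral of that remaining size, whose time average is therefore at most $\kappa$. Thus \eqref{eq:Wlow} implies
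\[
\liminf_{t\to\infty}\langle X_u\rangle_t\ge\frac1\delta\Big(\frac{\lambda\kappa}{1+\gamma}-\frac{H(\eta(\theta)+\e+\theta)}{\gamma}\Big).
\]
Choose $\gamma$, and then $\theta$ and $\e_0$, so small that the expression in parentheses is at least $(1-\zeta)\kappa$; we may assume $\zeta<1$. These choices do not depend on $m$ or $u$. Fatou's lemma in \eqref{eq:Nlow} gives $\liminf_t\langle N\rangle_t\ge(1-\zeta)I_\theta$, and Lemma~\ref{lem:Phi} completes the proof. \qed

\section{Comparison Scheduling with Feedback}\label{sec:cf}

The preceding proof gave the scheduler the sizes of all the neighbors of a job for free. We now show that it can learn the ones that matter by serving them first.

\subsection{The Scheduler}

Let $L_i$ be the largest $r\in\{1,\dots,m+1\}$ such that job $i$ is the largest of the jobs $i-r+1,\dots,i$. It is known on arrival, and $\Pr[L_i\ge r]=1/r$. The jobs with $L_i=m+1$ form class $0$ of the comparison splitter.

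A class $0$ job is \emph{held} from its arrival until a larger job arrives or $m$ further jobs have arrived, whichever happens first. It is then \emph{released}, and at that moment we know whether it is a peak. At most one job is held at a time, since a class $0$ job is larger than its $m$ predecessors.

\begin{definition}
The scheduler $\CF_m$ (comparisons with feedback) is nonpreemptive. Whenever the server is free, it starts a waiting job chosen as follows, with ties broken by order of arrival:
\begin{enumerate}
\item among the jobs that are neither held nor peaks, one with the smallest $L_i$;
\item if there is none, among the released peaks, one with the smallest $A_i$;
\item if there is none, the held job.
\end{enumerate}
\end{definition}

This is a legitimate comparison scheduler. All neighbors of a released peak have arrived, and none of them is a peak or is still held. So, when step 2 is reached, they have all departed, and $A_i$ is the longest of their observed service times. The rule never idles while work is present, and it uses neither $\bar F$ nor $\lambda$. For $m=1$, its only advance information is whether each job is larger than the one before it.

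\subsection{Queueing Analysis}

\begin{theorem}\label{th:upper}
For every $\zeta>0$ there are $\e_0>0$ and $H_\zeta<\infty$, depending only on $\zeta$ and $\bar F$, such that for all $\e<\e_0$ and all $m\ge1$,
\[
V(\CF_m)\le(1+\zeta)\Phi_m(\e)+H_\zeta\Psi_m .
\]
Consequently, if $m$ is fixed, or more generally if $m=m(\e)$ satisfies $\Psi_m=o(\Phi_m(\e))$, then, as $\e\to0$,
\[
V(\CF_m)\sim V_m\sim\Phi_m(\e).
\]
\end{theorem}

The proof uses two lemmas. Let $S(u)$ be the set of all jobs other than the peaks with $\hat U_i<u$. Call a set $S$ of jobs \emph{initial} if it equals $S(u)$ for some $u$, or $\{i:L_i<r\}$ for some $r\le m+1$. Under $\CF_m$, a job outside an initial set is never started while a job of that set is waiting and not held.

Let $Q_S(t)$ be the set of jobs of $S$ that are waiting and not held at time $t$, and let $X_S(t)$ be their total size. Let $D_S(t)$ be the length of the longest interval ending at $t$ on which $Q_S$ is nonempty, with $D_S(t)=0$ if $Q_S(t)$ is empty. Put
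\[
\omega(\delta)=\delta+\inf_{y\ge0}\big(\delta y+\E[((B-y)^+)^2]\big).
\]
This function is increasing, bounded on $(0,1]$, and tends to $0$ as $\delta\to0$.

\begin{lemma}\label{lem:busy}
Let $S$ be initial, suppose that $\xi_i=B_i\ind\{i\notin S\}$ is an $(r,v)$-sequence, and put $\delta=\e+\lambda\E\xi_1$. Under $\CF_m$, for $0<\gamma\le1/4$ and all $t>0$,
\[
\langle X_S\rangle_t+\frac{\gamma\delta}3\langle D_S\rangle_t\le\frac1\delta\Big(\frac\kappa{1-2\gamma}+\frac{H(v+\omega(\delta))}\gamma\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:rec}
For $1\le r\le m+1$, the sequence $\ind\{L_i\ge r\}$ is an $(r,2/r)$-sequence. The sequence $B_i\ind\{L_i\ge r\}$ is an $(r,8\kappa)$-sequence with mean at least $\mu(1/r)/(2r)$.
\end{lemma}

The \textbf{proofs} of Lemmas~\ref{lem:busy} and~\ref{lem:rec} are given in the Appendix.

\medskip\noindent\textbf{Proof of Theorem~\ref{th:upper}:}
Let $u_0=\theta/m$ with $\theta\le1/4$. For $u\le u_0$, consider $\xi_i=B_i\ind\{i\notin S(u)\}$. There is at most one peak among $m$ consecutive jobs, so this is an $(m,\eta(\theta))$-sequence. The smallest level among $2m$ neighbors has density $2m(1-w)^{2m-1}$, whence
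\[
\E\xi_1=\int_0^u2m(1-w)^{2m-1}\,w\mu(w)\,dw .
\]
Since $1-2\theta\le(1-w)^{2m-1}\le1$ for $w\le u_0$, the corresponding $\delta$ satisfies
\begin{equation}\label{eq:delta}
\lambda(1-2\theta)(\e+m\Lambda(u))\le\delta\le\e+2\theta .
\end{equation}
At most two jobs are in service or held. We count the other jobs in two groups.

\emph{1. Peaks with $\hat U_i<u_0$.} Let $N_1(t)$ be the number of these that are waiting and not held. For them \eqref{eq:count} is an equality, and the integrand vanishes for $s<\mu(u_0)$. Therefore
\[
\langle N_1\rangle_t\le\int_{\mu(u_0)}^\infty\langle X_{S(u(s))}\rangle_t\,\frac{ds}{s^2}.
\]
By Lemma~\ref{lem:busy} and \eqref{eq:delta}, for $u\le u_0$,
\[
\langle X_{S(u)}\rangle_t\le\frac{\kappa/(1-2\gamma)+H(\eta(\theta)+\omega(\e+2\theta))/\gamma}{\lambda(1-2\theta)(\e+m\Lambda(u))}.
\]
Choosing $\gamma$, and then $\theta$ and $\e_0$, small enough, we obtain
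\begin{equation}\label{eq:N1}
\langle N_1\rangle_t/\lambda\le(1+\zeta)I_\theta\qquad\text{for all $t$ and $m$.}
\end{equation}

\emph{2. Jobs of $S(u_0)$.} We first derive a crude bound. Let $S$ be as in Lemma~\ref{lem:busy}, with $v\le8\kappa$. Taking $\gamma=1/4$ there gives $\langle D_S\rangle_t\le H/\delta^2$. Every job of $Q_S(t)$ arrived during $[t-D_S(t),t]$, except possibly one that was held just before this interval.

Fix $r\le m+1$, and apply Lemma~\ref{lem:max} backwards in time from $t$ to the sequence $\ind\{L_i\ge r\}$, with $a=1/r$. By Lemma~\ref{lem:rec}, there is a variable $Y(t)\ge0$ with $\E Y(t)\le H$ such that, for every $d\ge0$, at most $Y(t)+2d/r$ jobs with $L_i\ge r$ arrive in $[t-d,t]$. Hence
\begin{equation}\label{eq:crude}
\big\langle\#\{i\in Q_S:L_i\ge r\}\big\rangle_t\le H\Big(1+\frac1{r\delta^2}\Big).
\end{equation}

Now let $r$ be a power of two with $2r\le m+1$, and take $S=\{i:L_i<2r\}$. Lemma~\ref{lem:rec} gives $\delta\ge\mu(1/r)/(8r)$. By \eqref{eq:crude}, the waiting jobs with $r\le L_i<2r$ contribute at most $Hr/\mu(1/r)^2$. The sum over these $r$ is at most $H\Psi_m$.

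The remaining jobs of $S(u_0)$ have $L_i\ge r$, where $r>m/2$ is the largest power of two not exceeding $m+1$. For $S=S(u_0)$, \eqref{eq:delta} and \eqref{eq:Lamb} give $\delta\ge\theta^2\mu(1/m)/(4m)$. By \eqref{eq:crude}, these jobs contribute at most $H\theta^{-4}\Psi_m$.

Adding these bounds to \eqref{eq:N1} and using Lemma~\ref{lem:Phi} proves the inequality. The second assertion follows from it and Theorem~\ref{th:lower}. \qed

\subsection{Comparison with SRPT}

\subsubsection{Heavy Tails}

For small $\e$, define $u_*=u_*(m,\e)$ and $m_\e$ by
\[
m\Lambda(u_*)=\e,\qquad\int_0^{1/m_\e}q(w)\,dw=\e .
\]
Thus the largest fraction $1/m_\e$ of the jobs brings a fraction $\e$ of the work. We use the following result of \citet{LWZ11}: if $\bar F$ is regularly varying with index $-\alpha<-2$, then $\SR\asymp1/(\e\,q(1/m_\e))$ as $\e\to0$.

\begin{theorem}\label{th:heavy}
Let $\bar F$ be regularly varying with index $-\alpha<-2$, let $m=m(\e)\ge1$, and let $\e\to0$.
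\begin{enumerate}
\item[(i)] If $m=o(m_\e)$, then
\[
V(\CF_m)\sim V_m\sim\frac{\pi/(2\alpha-1)}{\sin(\pi/(2\alpha-1))}\cdot\frac{\kappa}{\e\,\mu(u_*)}.
\]
\item[(ii)] $V_m=O(\SR)$ if and only if $\liminf m/m_\e>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\bar F(x)\sim cx^{-\alpha}$, then $m_\e\asymp\e^{-\alpha/(\alpha-1)}$, and the expression in (i) is of order $m^{-1/(2\alpha-1)}\e^{-(2\alpha-2)/(2\alpha-1)}$. The restriction to nonpreemptive schedulers is essential here. With preemption, a large job reveals itself through its attained service, and foreground background processor sharing achieves the order of SRPT for these tails with no comparisons at all \citep{KZ20}.
\end{remark}

\begin{proof}
We use Karamata's theorem and Potter's bounds \citep{BGT87}. As $u\to0$, the function $q$ is regularly varying with index $-1/\alpha$, and
\[
\mu(u)\sim\frac{\alpha}{\alpha-1}q(u),\qquad\Lambda(u)\sim\frac{u^2\mu(u)}p,\qquad p=1-\frac1{2\alpha}.
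\]
Since $\Lambda(u_*)\le\e$, we have $u_*\to0$. Substitute $u=u_*\sqrt z$ in \eqref{eq:Phi}. Dominated convergence applies by Potter's bounds, because $p>1/2$, and gives
\[
\Phi_m(\e)\sim\frac{\kappa mu_*^2}{\e^2}\int_0^\infty\frac{dz}{(1+z^p)^2}
=\frac{\kappa mu_*^2}{\e^2p}\cdot\frac{\pi/(2\alpha-1)}{\sin(\pi/(2\alpha-1))}.
\]
As $mu_*^2/\e=u_*^2/\Lambda(u_*)\sim p/\mu(u_*)$, this is the expression in (i).

It remains to control $\Psi_m$. Put $J(u)=u\mu(u)$, which is increasing and regularly varying with index $1-1/\alpha>0$. Since $r/\mu(1/r)^2$ is regularly varying with index $1-2/\alpha>0$, the sum $\Psi_m$ is of the order of its last term. Thus
\begin{equation}\label{eq:J}
J(1/m_\e)=\e\asymp mu_*J(u_*),\qquad
\Phi_m\asymp\frac1{mJ(u_*)^2},\qquad
\Psi_m\asymp\frac1{mJ(1/m)^2}.
\end{equation}
If $m=o(m_\e)$, then $\e=o(J(1/m))$, and the first relation forces $mu_*\to0$. Hence $J(u_*)=o(J(1/m))$ and $\Psi_m=o(\Phi_m)$. Now (i) follows from Theorem~\ref{th:upper}.

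In the same case, $J(u_*)/J(1/m_\e)\to\infty$, so that $u_*m_\e\to\infty$ and
\[
V_m/\SR\asymp\mu(1/m_\e)/\mu(u_*)\to\infty .
\]
Applied along subsequences, this proves necessity in (ii). For sufficiency, monotonicity of $V_m$ lets us assume that $m\asymp m_\e$. Then \eqref{eq:J} gives $u_*\asymp1/m_\e$ and $\Phi_m\asymp\Psi_m\asymp\SR$, and the inequality of Theorem~\ref{th:upper} applies.
\end{proof}

\subsubsection{Light Tails}

For the next two classes of distributions, the optimum is the same with and without preemption.

\begin{theorem}\label{th:light}
Let $\e\to0$.
\begin{enumerate}
\item[(i)] If $B$ has a finite essential supremum $b$, then, for every fixed $m\ge1$,
\[
V(\CF_m)\sim\SR\sim\frac{\kappa}{\e b}.
\]
\item[(ii)] If $-\log\bar F$ is regularly varying with index $\beta\in(0,\infty)$, and $\log m/\log(1/\e)\to\nu\in[0,1]$, then
\[
V_m\sim V_m^{\rm pr}\sim\Big(\frac2{1+\nu}\Big)^{1/\beta}\SR,\qquad\SR\sim\frac\kappa{\e\,q(\e)}.
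\]
If $\nu<1$, then also $V(\CF_m)\sim V_m$.
\end{enumerate}
\end{theorem}

\begin{remark}
The asymptotics of $\SR$ are known \citep{LWZ11}; we rederive them in passing. For exponential sizes, every work-conserving scheduler that has no advance information on sizes has mean sojourn time $1/\e$. One comparison per job lowers this to twice that of SRPT, and no fixed number of comparisons with preceding arrivals does asymptotically better. For Gaussian tails the factor is $\sqrt2$.
\end{remark}

\begin{proof}
(i) Since $\mu(u)\to b$ as $u\to0$, Theorem~\ref{th:upper} and \eqref{eq:split} give $V(\CF_m)\lesssim\kappa/(\e b)$. Conversely, under any schedule, $bN(t)$ is at least the FIFO workload, whose stationary mean is $\lambda\kappa/\e$.

(ii) The function $z\mapsto q(e^{-z})$ is regularly varying with index $1/\beta$. Hence $q$ is slowly varying at $0$, and $\mu(u)\sim q(u)$ by Karamata's theorem. For every $c>0$,
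\begin{equation}\label{eq:qc}
\mu(\e^c)\sim q(\e^c)\sim c^{1/\beta}q(\e),\qquad q(\e)=\e^{o(1)}.
\end{equation}

First, we prove an \emph{upper bound}. Let $\nu<1$, and take $u=\e^c$ in \eqref{eq:split}, with $0<c<(1+\nu)/2$. Both $1/(mu^2)=\e^{\nu-2c+o(1)}$ and $\Psi_m\le2m$ are $o(1/(\e q(\e)))$. Using Theorem~\ref{th:upper} and letting $c\uparrow(1+\nu)/2$, we get
\begin{equation}\label{eq:lightup}
V(\CF_m)\lesssim\Big(\frac2{1+\nu}\Big)^{1/\beta}\frac\kappa{\e\,q(\e)}.
\end{equation}
Letting $\nu\uparrow1$ gives the bound $\kappa/(\e q(\e))$ for $\SR$. By monotonicity in $m$, it gives the same bound for $V_m$ when $\nu=1$.

Next, we prove a \emph{lower bound} for an arbitrary, possibly preemptive, comparison scheduler. Fix $c$ with $(1+\nu)/2<c<2$, and put $u=\e^c$ and $y=q(\e^2)$. Call
\[
B_i'=\min(B_i,y)\,\ind\{\hat U_i\ge u\}
\]
the reduced size of job $i$, and let $\xi_i=B_i-B_i'$. Then $\xi_i\le B_i\ind\{U_i<u\}$ and $mu\to0$. By \eqref{eq:second}, $\{\xi_i\}$ is an $(m,2\eta(u))$-sequence for small $\e$. By \eqref{eq:mean}, \eqref{eq:Lamb} and \eqref{eq:qc},
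\[
\E\xi_1\le2mu^2\mu(u)+\e^2\mu(\e^2)=o(\e).
\]
Hence \eqref{eq:Wlow} yields $\lim_t\E W^1(t)\gtrsim\kappa/\e$. If $x_i(t)$ is the service attained by job $i$, then
\begin{equation}\label{eq:red}
\sum_{i\ge1:\,T_i\le t}(B_i'-x_i(t))^+\ge W^1(t),
\end{equation}
because the left side jumps by $B_i'$ at $T_i$ and decreases at rate at most one.

Fix $i$ and $t$. Given $\mathcal F_i$, all values of $B_i$ for which job $i$ is present at time $t$ produce the same history up to $t$. Thus, on $\{T_i\le t\}$, there is an $\mathcal F_i$-measurable $x$ such that job $i$ is present if and only if $B_i>x$, and then $x_i(t)=x$. The $i$th term of \eqref{eq:red} vanishes unless the job is present, $x<y$ and $\hat U_i\ge u$. In that case its conditional mean, given $\mathcal F_i$ and presence, is at most
\[
\mu(\bar F(\max(A_i,x)))-x\le\max\Big\{\mu(u),\ \sup_{0\le z\le y}\big(\mu(\bar F(z))-z\big)\Big\}.
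\]
Now $\mu(\bar F(z))\sim q(\bar F(z))\le z$ as $z\to\infty$. So the supremum is $o(y)$, while $y\asymp\mu(u)$ by \eqref{eq:qc}. For small $\e$ the maximum is therefore $\mu(u)$, and \eqref{eq:red} gives $\mu(u)\,\E N(t)\ge\E W^1(t)$. Letting $c\downarrow(1+\nu)/2$ shows that $V_m^{\rm pr}$ is asymptotically at least the right side of \eqref{eq:lightup}.

Finally, let $c>1$ and $y=q(\e^c)$. Under any schedule, $yN(t)$ is at least the workload $W^1(t)$ associated with $\xi_i=B_i\ind\{B_i>y\}$. This is a $(1,\eta(\e^c))$-sequence with mean $o(\e)$. So \eqref{eq:Wlow} gives $\SR\gtrsim\kappa/(\e y)$, and letting $c\downarrow1$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

Comparisons with recent arrivals become much more useful when they are combined with the service times of departed jobs. For continuous sizes with finite variance and a fixed window, the best nonpreemptive mean sojourn time in heavy traffic is determined by the function $\Lambda$, that is, by pairs of large neighboring jobs. One rule, which needs no knowledge of the input, attains it for all such distributions.

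Two questions remain open. For regularly varying sizes and windows of order $m_\e$ or larger, we have found the order of $V_m$ but not its constant. Also, we have determined the preemptive optimum only for bounded and Weibull-type sizes. For other distributions, it may be necessary to combine comparisons with attained service.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:Phi}}
Let $h(u)=1/(\e+m\Lambda(u))$. Then $-h'(u)=2mu\mu(u)h(u)^2$, so that
\[
\Phi_m(\e)=\kappa\int_0^1\frac{-h'(w)}{\mu(w)}\,dw .
\]
The integral over $(0,u)$ is at most $h(0)/\mu(u)$. The integral over $(u,1)$ is at most $h(u)\le1/(mu^2)$. This proves \eqref{eq:split}.

Put $u_0=\theta/m$. Writing $1/\mu(w)=\int_{\mu(w)}^\infty s^{-2}ds$ and changing the order of integration gives
\[
\kappa\int_0^{u_0}\frac{-h'(w)}{\mu(w)}\,dw
=\kappa\int_{\mu(u_0)}^\infty\frac{h(u(s))-h(u_0)}{s^2}\,ds=I_\theta-\frac{\kappa h(u_0)}{\mu(u_0)}.
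\]
By \eqref{eq:Lamb}, $h(u_0)/\mu(u_0)\le\theta^{-2}m/\mu(1/m)^2\le2\theta^{-2}\Psi_m$. Again by \eqref{eq:Lamb}, the rest of $\Phi_m$ is at most
\[
\kappa\int_{u_0}^1\frac{2\,dw}{mw^3\mu(w)^2}.
\]
Here the interval $[u_0,1/m]$ contributes at most $\kappa\theta^{-2}m/\mu(1/m)^2$. For each power of two $r\le m$, the interval $[1/(2r),1/r]$ contributes at most $3\kappa r/\mu(1/r)^2$. These intervals cover $[u_0,1]$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:max}}
We use the bound of \citet{Kin62}: a random walk with i.i.d.\ increments of mean $-c<0$ and variance $\sigma^2$ has a supremum with mean at most $\sigma^2/(2c)$. As in \citet{JKT08}, we deal with dependence by splitting into residue classes.

Let $S_n=\xi_1+\dots+\xi_n$ and $Y_j=S_{jr}-S_{(j-1)r}$. Then $\E Y_j^2\le rv$, which implies $r\ell^2\le v$. The $Y_j$ with $j$ in one residue class modulo $3$ are i.i.d. Applying Kingman's bound to the three classes and the two signs shows that
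\[
M=\sup_{j\ge0}\big(|S_{jr}-jr\ell|-ajr/2\big)\qquad\text{satisfies}\qquad\E M\le6v/a .
\]
For $jr\le n<(j+1)r$, we have
\begin{align*}
n\ell-S_n-an&\le M+r(\ell-a)^+\le M+v/a,\\
S_n-n\ell-an&\le M+Z+\sum_{k\ge1}(Y_{k+1}-akr/2)^+,
\end{align*}
where $Z=\max_{0\le n\le r}(S_n-an)$. The sum over $k$ has mean at most $\E Y_1^2/(ar)\le v/a$.

To bound $\E Z$, let $Z_k=\max_{0\le n\le r}(S_{k+n}-S_k-an)$ for $0\le k<r$. Each $Z_k$ is distributed as $Z$ and is at most $S_{2r}$. Scanning from left to right, we can cover the indices with $Z_k>0$ by disjoint intervals $[k,k+n)$ such that $S_{k+n}-S_k>an$. Hence there are at most $S_{2r}/a$ such indices, and $r\,\E Z\le\E S_{2r}^2/a\le4rv/a$. Altogether,
\begin{equation}\label{eq:disc}
\E\sup_n\big(|S_n-n\ell|-an\big)\le Hv/a\qquad\text{for every }a>0 .
\end{equation}

Since $T_n\ge\lambda T_n\ge n-|n-\lambda T_n|$,
\[
|S_n-\lambda\ell T_n|-aT_n\le\big(|S_n-n\ell|-an/2\big)+\big((\ell+a)|n-\lambda T_n|-an/2\big).
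\]
The supremum of the first term is bounded by \eqref{eq:disc}. By Kingman's bound, that of the second has mean at most $2(\ell+a)^2/a\le4(v/a+1)$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:work}}
Reverse time from $t$. This preserves the Poisson arrivals and the class of $(r,v)$-sequences. Therefore, with the reversed sequence again denoted by $\xi_i$, the mean $\E W^c(t)$ increases as $t\to\infty$ to
\[
\E\sup_{n\ge0}\Big(\sum_{i=1}^n(B_i-\xi_i)-cT_n\Big).
\]
By the Pollaczek--Khinchine formula, $\E\sup_n(\sum_{i\le n}B_i-cT_n)=\lambda\kappa/(c-\lambda)$ for $c>\lambda$. Let $\ell=\E\xi_1$ and $\Delta_n=\sum_{i\le n}\xi_i-\lambda\ell T_n$, and note that $1+\lambda\ell=\lambda+\delta$. Then
\begin{align*}
\sum_{i\le n}B_i-(\lambda+(1+\gamma)\delta)T_n&=\Big[\sum_{i\le n}(B_i-\xi_i)-T_n\Big]+[\Delta_n-\gamma\delta T_n],\\
\sum_{i\le n}(B_i-\xi_i)-(1-\gamma\delta)T_n&=\Big[\sum_{i\le n}B_i-(\lambda+(1-2\gamma)\delta)T_n\Big]+[-\Delta_n-\gamma\delta T_n].
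\end{align*}
Take suprema and expectations, and apply Lemma~\ref{lem:max} with $a=\gamma\delta$. The first identity gives \eqref{eq:Wlow}, and the second gives \eqref{eq:Wup}. \qed

\subsubsection*{Proof of Lemma~\ref{lem:busy}}
Put $a=\gamma\delta/3$. Let $Z(t)$ be the maximum of $(B_i-a(t-s))^+$ over the pairs $(i,s)$ such that job $i$ is started or released at time $s\le t$, with $Z(t)=0$ if there are none.

Suppose that $Q_S(t)$ is nonempty, and write $D=D_S(t)$ and $t_0=t-D$. Let $b_1$ be the remaining size of the job in service at $t_0$. Let $b_2$ be the size of the job held just before $t_0$, if there is one and it is released by time $t$; otherwise let $b_2=0$. The server is busy throughout $[t_0,t]$, and all jobs that it starts after $t_0$ are taken from $Q_S$. Every job that enters $Q_S$ in $[t_0,t]$ either arrives in this interval or is the job counted by $b_2$. Hence
\[
X_S(t)\le b_1+b_2+\sum_{t_0\le T_i\le t}(B_i-\xi_i)-D .
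\]
If the job in service at $t_0$ is job $i$ and was started at $s\le t_0$, then $b_1=B_i-(t_0-s)\le B_i-a(t_0-s)$. So $b_1-aD\le Z(t)$. Also $b_2-aD\le Z(t)$, since the release takes place in $[t_0,t]$. It follows that
\begin{equation}\label{eq:path}
X_S(t)+aD_S(t)\le2Z(t)+W^{1-3a}(t),
\end{equation}
and this is trivially true when $Q_S(t)$ is empty.

For every $y\ge0$, we have $Z(t)\le y+\sum_{(i,s)}(B_i-y-a(t-s))^+$. Each job gives at most two pairs, and each pair contributes at most $((B_i-y)^+)^2/(2a)$ to the time integral. Thus
\[
\langle Z\rangle_t\le\inf_{y\ge0}\big(y+\E[((B-y)^+)^2]/a\big)\le\omega(\delta)/a .
\]
Substituting this bound and \eqref{eq:Wup} into \eqref{eq:path} proves the lemma. \qed

\subsubsection*{Proof of Lemma~\ref{lem:rec}}
Let $K$ be the number of $i\in\{1,\dots,r\}$ with $L_i\ge r$, so that $\E K=1$. Let $0<j-i<r$. Then $L_i\ge r$ and $L_j\ge r$ hold together exactly when job $j$ is the largest of the jobs $i-r+1,\dots,j$ and job $i$ is the largest of the jobs $i-r+1,\dots,i$. This has probability $1/((r+j-i)r)\le1/r^2$. Hence $\E K^2\le2$, which is the first claim.

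The variable $K$ depends only on the relative order of $B_{2-r},\dots,B_r$, which is independent of their maximum $M$. Therefore
\[
\E\Big(\sum_{i=1}^rB_i\ind\{L_i\ge r\}\Big)^2\le\E K^2\,\E M^2\le2\cdot2r\,\E B^2=8\kappa r .
\]
Finally, $\E[B_i;L_i\ge r]=\E\max(B_1,\dots,B_r)/r$. With probability at least $1-1/e>1/2$, one of the jobs $1,\dots,r$ has level below $1/r$. Given this event, the first such job has mean size $\mu(1/r)$. So the expected maximum is at least $\mu(1/r)/2$. \qed

\end{document}
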